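\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RFV}{\operatorname{RFV}}
\newcommand{\CRF}{\operatorname{CRF}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Rl}{\underline{R}}
\newcommand{\Ru}{\overline{R}}

\title{The long-run behaviour of the relative frailty variance for arbitrary random effect distributions in univariate and multivariate survival models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In frailty models for time-to-event data, the relative frailty variance (RFV) measures the heterogeneity that remains among survivors. In shared frailty models it also determines the cross-ratio function. Bardo and Unkel showed that, for a discrete frailty whose values can be listed in ascending order, the RFV tends to infinity if the smallest value is zero and to zero otherwise. We remove all assumptions on the frailty distribution and give a necessary and sufficient condition for each possible limit. In particular, the RFV tends to infinity if and only if the distribution function is slowly varying at zero, which does not require a cure fraction. The limit zero is characterized by a local comparison of three adjacent frailty classes. We also determine exactly when the RFV is eventually bounded and when it is bounded away from zero. For ascending supports, the RFV is shown to be eventually monotone, with an explicit exponential rate. Without the ordering, discrete frailties attain every pair of lower and upper limits and every regularly varying rate.

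\medskip\noindent
\textbf{Keywords:} Cross-ratio function, Cure fraction, Discrete distributions, Frailty, Regular variation, Relative frailty variance
\end{abstract}

\section{Introduction}\label{intro}

Observational units that agree in all recorded covariates may still differ in their risk of an event. Frailty models describe such differences by a random factor in the hazard rate \citep[see, e.g.,][]{Hougaard.2000}. Since frail units tend to fail first, the distribution of this factor among survivors changes over time. Its squared coefficient of variation is the relative frailty variance (RFV) \citep{Hougaard.1984,Farrington.2012}. If the frailty is shared within a cluster, the cross-ratio function (CRF) of \citet{Clayton.1978} equals one plus the RFV \citep{Anderson.1992}. The long-run behaviour of the RFV therefore tells us whether heterogeneity and association vanish, persist or grow.

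Several results on this behaviour are available. \citet{Farrington.2012} proved that an atom at zero, i.e.\ a cure fraction, makes the RFV diverge. \citet[Proposition 1]{Bardo.2023} considered discrete frailties with values $z_{(1)}<z_{(2)}<\dots$ and found that the limit is infinity if $z_{(1)}=0$ and zero if $z_{(1)}>0$. Finite positive limits belong to the theory of gamma approximation. The rescaled frailty of survivors has a gamma limit when the distribution function is regularly varying at zero with a positive index, and only then; see \citet{Abbring.2007} and, for exponential families, \citet{Jorgensen.1994} and \citet{Balkema.1999,Balkema.2003}. The last two papers also treat normal limits. \citet{Jorgensen.1994} determined the slope of the variance function of an exponential family at the endpoint of its support, and \citet{Jorgensen.1997} related power asymptotics of the variance function to the L\'evy measure in the infinitely divisible case.

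Related work concerns the Laplace transform of the frailty. \citet{Charpentier.2009} classify the lower tails of Archimedean copulas by an index which, in a frailty model, is the limit of the time average of the RFV. The Tauberian theorems of Karamata \citep[see][]{Bingham.1987} and of \citet{deHaan.1985} link this average to the frailty distribution. An average does not in general control the RFV itself, as an example below shows. Power series distributions whose coefficient of variation vanishes at the upper end of the parameter range have been studied under the name of clans \citep{Canton.2024}.

To our knowledge, the frailty distributions that lead to the two limits of \citet{Bardo.2023}, zero and infinity, have not been characterized. The present paper does so among all frailty distributions, with no assumption of discreteness, smoothness or finite moments. We also characterize the distributions for which the RFV is eventually bounded, and those for which it is bounded away from zero. Together with the known case of a finite positive limit, this decides for every frailty whether the RFV converges, and to which value. We then show that the dichotomy of \citet{Bardo.2023} is caused by the ordering of the support: general discrete frailties can produce any lower and upper limits.

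Section \ref{model} introduces the model and the notation. Section \ref{shapes} begins with discrete examples, continues with the general classification and ends with the shapes that discrete frailties can attain. Section \ref{disc} contains a discussion. All proofs are collected in the Appendices.

\section{Frailty models and the frailty of survivors}\label{model}

Let $\boldsymbol T=[T^{(1)},\dots,T^{(J)}]^T$, $J\ge1$, be the event times of an observational unit, and let $Z\ge0$ be its frailty. Given $Z=z$, the event times are independent with hazard rates
\begin{equation}\label{haz}
\lambda^{(j)}(t\mid Z=z)=z\lambda_0^{(j)}(t),\qquad j=1,\dots,J.
\end{equation}
Covariates are conditioned on and omitted from the notation. Our only standing assumption on $Z$ is that it is not constant. We write $G(x)=P(Z\le x)$ and $\Lap(\Lambda)=\E(e^{-\Lambda Z})$.

The event $\{\boldsymbol T>\boldsymbol t\}$ has probability $\Lap(\Lambda)$, where $\Lambda=\sum_j\int_0^{t_j}\lambda_0^{(j)}(u)\,du$ is the generic time. Given this event, the frailty has the distribution
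\[
P_\Lambda(Z\in A)=\frac{1}{\Lap(\Lambda)}\int_A e^{-\Lambda z}\,dG(z),
\]
all of whose moments are finite for $\Lambda>0$. With $\mu(\Lambda)=\E_\Lambda(Z)=-\Lap'(\Lambda)/\Lap(\Lambda)$,
\begin{equation}\label{rfv}
\RFV(\Lambda)=\frac{\Var_\Lambda(Z)}{\mu(\Lambda)^2}=\frac{\Lap(\Lambda)\Lap''(\Lambda)}{\Lap'(\Lambda)^2}-1 .
\end{equation}
For $J\ge2$ we have $\CRF=1+\RFV$, with the multivariate CRF of \citet{Bardo.2023}. Every statement below is thus also a statement on association. As $\mu'(\Lambda)=-\Var_\Lambda(Z)$, we have the familiar identity
\begin{equation}\label{ode}
\frac{d}{d\Lambda}\,\frac{1}{\mu(\Lambda)}=\RFV(\Lambda).
\end{equation}
Limits of the RFV refer to $\Lambda\to\infty$. This corresponds to $t_j\to\infty$ for a target whose cumulative baseline hazard is unbounded. We put
\[
\Rl=\liminf_{\Lambda\to\infty}\RFV(\Lambda),\qquad \Ru=\limsup_{\Lambda\to\infty}\RFV(\Lambda).
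\]

Let $\Omega$ be the closed support of $Z$. Its lower endpoint and the gap above that endpoint are
\[
a=\min\Omega,\qquad \delta=\inf(\Omega\setminus\{a\})-a .
\]
For an ascending support, $a=z_{(1)}$ and $\delta=z_{(2)}-z_{(1)}>0$. If $a=0$, then $G$ is called regularly varying at zero with index $\alpha$ if $G(cx)/G(x)\to c^\alpha$ as $x\downarrow0$ for every $c>0$. It is called slowly varying if $\alpha=0$. Regular variation at infinity is defined analogously.

\section{Long-run shapes of the RFV}\label{shapes}

\subsection{Discrete frailty distributions that accumulate at zero}

The simplest discrete supports that cannot be listed in ascending order are sequences that decrease to zero. Table \ref{tab} shows six distributions of this kind. None of them has a cure fraction. The entries are derived in Appendix \ref{appex}.

\begin{table}[ht]
\centering
\begin{tabular}{clll}
\hline
Model & Atoms $z_n$, $n\ge2$ & $P(Z=z_n)$ proportional to & Long-run behaviour\\
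\hline
1 & $1/n$ & $1/\{n(\ln n)^2\}$ & $\RFV\to\infty$\\
2 & $1/n$ & $n^{-1-\alpha}$, $\alpha>0$ & $\RFV\to1/\alpha$\\
3 & $1/n$ & $\exp\{-1/z_n\}$ & $\RFV\to0$\\
4 & $2^{-n}$ & $\exp\{-1/z_n\}$ & $0=\Rl<\Ru<\infty$\\
5 & $2^{-n}$ & $2^{-n}$ & $0<\Rl<\Ru<\infty$\\
6 & $1/n!$ & $2^{-n}$ & $0<\Rl<\Ru=\infty$\\
\hline
\end{tabular}
\caption{Discrete frailty distributions without an atom at zero.}\label{tab}
\end{table}

Models 1 to 3 have the same support, and between them they produce every limit in $[0,\infty]$. They suggest that the limit is governed by the speed at which $G(x)$ tends to zero. Model 4 shows that this is not the whole answer. As in Model 3, $-\ln G(x)$ is of order $1/x$, yet the RFV does not converge.

\subsection{Characterization of the limiting behaviour}

Two quantities are needed, both defined for $a=0$. The first is the doubling constant
\[
D=\limsup_{x\downarrow0}\frac{G(2x)}{G(x)}\in[1,\infty].
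\]
Since $G$ is monotone, $D=1$ if and only if $G$ is slowly varying at zero. The second compares a frailty class $(x,bx]$, $b>1$, with its two neighbours:
\begin{equation}\label{Q}
Q_b(x)=\inf_{\Lambda\ge0}\frac{\max\big\{\int_{(x/b,\,x]}e^{-\Lambda z}dG(z),\ \int_{(bx,\,b^2x]}e^{-\Lambda z}dG(z)\big\}}{\int_{(x,\,bx]}e^{-\Lambda z}dG(z)},
\qquad Q_b=\limsup_{x\downarrow0}Q_b(x).
\end{equation}
We set $Q_b(x)=\infty$ if $(x,bx]$ has probability zero. The number $Q_b(x)$ depends only on the distribution within $(x/b,b^2x]$, and it measures local log-concavity. For instance, suppose the three classes contain one atom each, equally spaced, with probabilities $g_-,g_0,g_+$ and $g_-\le g_+$. Then $Q_b(x)=\sqrt{g_-g_+}/g_0$.

\begin{theorem}\label{main}
Let $Z\ge0$ be any non-constant frailty in model \eqref{haz}. If $a>0$, then $\RFV\to0$. If $a=0$, the following hold.
\begin{enumerate}
\item[(i)] $\RFV\to\infty$ if and only if $G$ is slowly varying at zero.
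\item[(ii)] $\RFV\to0$ if and only if $G(0)=0$ and $Q_b=0$ for every $b>1$. It already suffices that $G(0)=0$ and $\liminf_{b\downarrow1}Q_b<1$.
\item[(iii)] $\RFV\to\gamma\in(0,\infty)$ if and only if $G$ is regularly varying at zero with index $1/\gamma$.
\item[(iv)] $\Rl>0$ if and only if $D<\infty$.
\item[(v)] $\Ru<\infty$ if and only if $G(0)=0$ and $Q_b<1$ for some $b>1$. In this case $Q_b\to0$ as $b\to\infty$.
\end{enumerate}
Moreover, for $a=0$ and with the conventions $1/0=\infty$ and $1/\infty=0$,
\begin{equation}\label{quant}
\Rl\ge\max\Big\{\frac1{8D^2},\ \frac{1}{8(D-1)}-1\Big\},\qquad D-1\le\frac{2}{\Rl}\exp\Big\{1+\frac2{\Rl}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{appmain}.
\end{proof}

Proposition 1 of \citet{Bardo.2023} is a special case: $z_{(1)}>0$ means $a>0$, and an atom at zero makes $G$ slowly varying. The case $a>0$ is elementary, and (iii) is the moment form of the gamma limit theorem cited in Section \ref{intro}. They are included to make the classification complete. The new statements are (i), (ii), (iv), (v) and \eqref{quant}. By \eqref{quant}, $\Rl$ is of exact order $1/(D-1)$ when $D$ is close to one.

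The conditions can be read in terms of selection. If $G$ is slowly varying, most late survivors have a frailty that is negligible compared with the mean of the survivors. They behave like cured units even if all of them eventually fail. An event then marks a cluster as belonging to a small frail minority, and the CRF diverges. The condition in (ii) says that every narrow class near zero greatly outnumbers both neighbours at some time. Selection then passes through the classes one after another, so that survivors are nearly homogeneous at all late times. In Model 4 there are empty classes, and heterogeneity reappears whenever one atom takes over from the previous one.

The proof also shows that the RFV converges to $\gamma\in(0,\infty]$ as soon as its time average $\Lambda^{-1}\int_1^\Lambda\RFV(u)\,du$ does. This fails for $\gamma=0$, since the time average in Model 4 tends to zero.

In two important situations the minimization in \eqref{Q} can be avoided.

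\begin{proposition}\label{explicit}
Let $a=0$.
\begin{enumerate}
\item[(i)] We have $0<\Rl\le\Ru<\infty$ if and only if, for some $c>1$,
\[
1<\liminf_{x\downarrow0}\frac{G(cx)}{G(x)}\le\limsup_{x\downarrow0}\frac{G(cx)}{G(x)}<\infty .
\]
\item[(ii)] Suppose that $\ln G$ is concave on some interval $(0,x_0)$. Then $\RFV\to0$ if and only if
\[
\lim_{x\downarrow0}\frac{G((1-h)x)\,G((1+h)x)}{G(x)^2}=0\qquad\text{for every }h\in(0,1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{appprop}.
\end{proof}

For example, $G(x)=\exp\{1-1/x\}$ on $(0,1]$ gives $\RFV\to0$. If $\ln G$ is replaced by its linear interpolation between the points $2^{-n}$, the condition in (ii) fails, although still $G(cx)/G(x)\to\infty$ for every $c>1$. Hence, even for continuous frailties, Theorem \ref{main}(iii) does not extend to $\gamma=0$ by allowing an infinite index.

We now turn to rates. \citet{Bardo.2023} identify the direction of the tail of the RFV, provided that its slope eventually stops changing sign. Under their assumptions this proviso always holds.

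\begin{proposition}\label{rate}
For any non-constant frailty,
\[
\lim_{\Lambda\to\infty}\frac{\RFV'(\Lambda)}{\RFV(\Lambda)}=
\begin{cases}\ \ \,\delta&\text{if }a=0,\\-\delta&\text{if }a>0.\end{cases}
\]
In particular, let $\delta>0$. If $a=0$, the RFV is eventually strictly increasing and equals $\exp\{(\delta+o(1))\Lambda\}$. If $a>0$, it is eventually strictly decreasing and equals $\exp\{-(\delta+o(1))\Lambda\}$.
\end{proposition}

\begin{proof}
See Appendix \ref{appaux}.
\end{proof}

The role of the gap $\delta$ is known from \citet{Jorgensen.1994}, where it appears as the slope of the variance function at the endpoint. Proposition \ref{rate} is a version for the derivative of the RFV, which is what eventual monotonicity requires.

These results extend to frailties that are piecewise constant in time with finitely many change points. Given survival up to the last change point, such a model is of the form \eqref{haz}. One therefore takes for $G$ the distribution of the final frailty among the units that survive to that point.

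\subsection{Shapes that discrete frailties can attain}

For an ascending support, Proposition \ref{rate} leaves only exponential growth and exponential decay. General discrete frailties are far more flexible.

\begin{proposition}\label{real}\leavevmode
\begin{enumerate}
\item[(i)] Let $Z$ be a frailty with $\delta=0$, for instance a continuous one, and let $\varepsilon,\Lambda_*>0$. There is a discrete frailty $\tilde Z$ whose RFV satisfies
\[
\Big|\frac{\widetilde{\RFV}(\Lambda)}{\RFV(\Lambda)}-1\Big|\le\frac{\varepsilon}{1+\Lambda}\qquad\text{for all }\Lambda\ge\Lambda_* .
\]
It has the same lower endpoint $a$ as $Z$, the same probability at $a$, and finitely many atoms in each compact subset of $(a,\infty)$. If $\E(Z^2)<\infty$, one may take $\Lambda_*=0$.
\item[(ii)] Let $r>0$ be regularly varying at infinity, with any real index. There is a discrete frailty with $\RFV(\Lambda)/r(\Lambda)\to1$.
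\item[(iii)] Let $0\le l\le u\le\infty$. There is a frailty concentrated on a positive sequence $z_1>z_2>\cdots\to0$ with $\Rl=l$ and $\Ru=u$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{appprop}.
\end{proof}

\section{Discussion}\label{disc}

We have characterized each possible limit of the RFV, and hence of the CRF, in time-invariant univariate and shared frailty models. If the support reaches zero, the doubling constant $D$ decides whether the lower limit is zero, finite and positive, or infinite. In the absence of a cure fraction, the quantities $Q_b$ decide the same question for the upper limit. The latter criterion is local, but it contains a one-dimensional minimization. We have eliminated this minimization only in the situations of Proposition \ref{explicit}.

There are two consequences for model choice. First, a positive asymptote of the RFV excludes an ascending support, but it does not exclude a discrete frailty. By Proposition \ref{real}(i), a discrete frailty can follow the constant RFV of the gamma distribution with arbitrary relative accuracy on the whole time axis.

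Second, a divergent RFV indicates a cure fraction only if the divergence is fast enough. Since $G(0)=\Lap(1)\exp\{-\int_1^\infty\mu(\Lambda)\,d\Lambda\}$, equation \eqref{ode} gives
\begin{equation}\label{cure}
G(0)>0\quad\Longleftrightarrow\quad\int_2^\infty\Big(\int_1^\Lambda\RFV(u)\,du\Big)^{-1}d\Lambda<\infty .
\end{equation}
Thus $\RFV\sim(\ln\Lambda)^2$ forces a cure fraction, whereas $\RFV\sim\ln\Lambda$ rules it out. Both occur for discrete frailties by Proposition \ref{real}(ii).

Our arguments use the fact that the distributions of survivors form a one-parameter exponential family. They do not cover correlated frailties or frailties that keep changing over time.

\appendix

\section{Auxiliary results and proof of Proposition \ref{rate}}\label{appaux}

We use three classical facts on regular variation \citep[Sections 1.5--1.7]{Bingham.1987}.

\paragraph{Karamata's Tauberian theorem.} Let $\nu$ be a finite measure on $[0,\infty)$ with Laplace transform $\hat\nu$, and let $\alpha\ge0$. Then $x\mapsto\nu[0,x]$ is regularly varying at zero with index $\alpha$ if and only if $\hat\nu$ is regularly varying at infinity with index $-\alpha$. In that case $\hat\nu(\Lambda)\sim\Gamma(1+\alpha)\,\nu[0,1/\Lambda]$.

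\paragraph{Karamata's integration theorem.} Let $f>0$ be continuous. If $f$ is regularly varying at infinity with index $\rho$, then $1+\int_1^\Lambda f$ is regularly varying with index $\max\{\rho+1,0\}$. If $f$ is regularly varying at zero with index $\beta-1>-1$, then $\int_0^xf\sim xf(x)/\beta$ as $x\downarrow0$.

\paragraph{Monotone density theorem.} If $f$ is regularly varying at infinity with index $-\alpha<0$ and $f'$ is monotone, then $-\Lambda f'(\Lambda)/f(\Lambda)\to\alpha$.

\medskip
The next lemma is a standard form of Laplace's principle.

\begin{lemma}\label{lap}
Let $\nu\ne0$ be a measure on $[0,\infty)$ with $\hat\nu(\Lambda)<\infty$ for all $\Lambda>0$, and let $c$ be the minimum of its support. As $\Lambda\to\infty$,
\[
-\frac{\hat\nu'(\Lambda)}{\hat\nu(\Lambda)}\to c,\qquad \frac{\ln\hat\nu(\Lambda)}{\Lambda}\to-c,\qquad
\int_{(x_0,\infty)}e^{-\Lambda z}\,d\nu(z)=o(\hat\nu(\Lambda))\quad\text{for every }x_0>c .
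\]
\end{lemma}

\begin{proof}
Take $c<c'<x_0$. Then $\hat\nu(\Lambda)\ge\nu[0,c']e^{-c'\Lambda}$ with $\nu[0,c']>0$. For $\Lambda\ge1$,
\[
\int_{(x_0,\infty)}(1+z)e^{-\Lambda z}\,d\nu(z)\le e^{-(\Lambda-1)x_0}\int(1+z)e^{-z}\,d\nu(z).
\]
This proves the third claim and shows that all limit points of $-\hat\nu'/\hat\nu$ lie in $[c,x_0]$. Letting $x_0\downarrow c$ gives the first claim. The second follows by integration.
\end{proof}

In particular, $\mu(\Lambda)$ decreases continuously and strictly to $a$. If $a=0$, every small $y>0$ therefore equals $\mu(\Lambda)$ for exactly one $\Lambda$, and this $\Lambda$ tends to infinity as $y\downarrow0$.

\paragraph{Truncation.} Suppose that $a=\delta=0$. This holds whenever $a=0$ and $G(0)=0$, because an isolated point of the support is an atom. The measures $z^jdG(z)$, $j=0,1,2$, then all have zero in their support. By Lemma \ref{lap} and \eqref{rfv}, conditioning $Z$ on $\{Z\le x_0\}$, for any $x_0>0$, multiplies $1+\RFV$ by $1+o(1)$. Hence it changes neither $\Rl$ nor $\Ru$. We call this operation truncation at $x_0$.

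\paragraph{Comparison of $G$ and $P_\Lambda$.} For $c>1$ and $G(x)>0$, bounding $e^{-\Lambda z}$ on $[0,x]$ and on $(x,cx]$ gives
\begin{equation}\label{comp}
\frac{P_\Lambda(x<Z\le cx)}{P_\Lambda(Z\le x)}\ \le\ \frac{G(cx)}{G(x)}-1\ \le\ e^{c\Lambda x}\,\frac{P_\Lambda(x<Z\le cx)}{P_\Lambda(Z\le x)} .
\end{equation}

\begin{proof}[Proof of Proposition \ref{rate}]
Let $Z_1,Z_2$ be independent copies of $Z$, and define
\[
\nu_1(A)=\tfrac12\E\{(Z_1-Z_2)^2;\,Z_1+Z_2\in A\},\qquad \nu_2(A)=\E\{Z_1Z_2;\,Z_1+Z_2\in A\}.
\]
Then $\hat\nu_1=\Lap\Lap''-\Lap'^2$ and $\hat\nu_2=\Lap'^2$, so that $\RFV=\hat\nu_1/\hat\nu_2$. The infimum of the sums of two distinct points of $\Omega$ is $2a+\delta$, so the support of $\nu_1$ starts there. The support of $\nu_2$ starts at the infimum of the sums of two positive points of $\Omega$. This is $2a$ if $a>0$ and $2\delta$ if $a=0$. By Lemma \ref{lap},
\[
\frac{\RFV'}{\RFV}=\frac{\hat\nu_1'}{\hat\nu_1}-\frac{\hat\nu_2'}{\hat\nu_2}
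\]
tends to $-(2a+\delta)+2a=-\delta$ in the first case and to $-\delta+2\delta=\delta$ in the second. The remaining statements follow from the sign of this limit and by integration.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appmain}

If $a>0$, Lemma \ref{lap} applied to $dG(z)$ and $z\,dG(z)$ shows that $\E_\Lambda(Z)$ and $\E_\Lambda(Z^2)/\E_\Lambda(Z)$ both tend to $a$. Hence $\RFV\to0$. From now on let $a=0$.

\subsection*{The bounds \eqref{quant} and parts (i) and (iv)}

We begin with the first bound. If $\delta>0$, then $\Rl=\infty$ by Proposition \ref{rate}. If $D=\infty$, there is nothing to prove. So let $\delta=0$ and $D<d<\infty$. Choose $x_0$ such that $G(2x)\le d\,G(x)$ for $0<x\le x_0$, and truncate at $x_0$. The inequality then holds for all $x>0$. By the left half of \eqref{comp}, it is inherited by every $P_\Lambda$. Thus $X=Z/\mu(\Lambda)$ satisfies
\[
\E_\Lambda(X)=1,\qquad P_\Lambda(X\le2y)\le d\,P_\Lambda(X\le y)\quad\text{for all }y>0 .
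\]
Markov's inequality gives $P_\Lambda(X\le2)\ge1/2$. Hence $P_\Lambda(X\le1/2)\ge1/(2d^2)$ and
\[
\RFV(\Lambda)=\E_\Lambda\{(X-1)^2\}\ge\frac1{8d^2}.
\]
Furthermore, every interval $(y,2y]$ has probability at most $d-1$. Splitting $(0,y]$ into such intervals yields
\[
1=\E_\Lambda(X;X\le y)+\E_\Lambda(X;X>y)\le(d-1)\sum_{i\ge0}2^{-i}y+\frac{\E_\Lambda(X^2)}{y}.
\]
With $y=1/\{4(d-1)\}$ we obtain $1+\RFV(\Lambda)=\E_\Lambda(X^2)\ge1/\{8(d-1)\}$. Letting $d\downarrow D$ proves the first bound.

For the second bound we may assume that $\Rl>0$. Let $0<r<\Rl$. By \eqref{ode}, $\mu(\Lambda)\le1/(r\Lambda)$ for large $\Lambda$. Put $\tau=1/2+1/r$ and $\Lambda=\tau/x$. For small $x$, Markov's inequality gives $P_\Lambda(Z>x)\le1/(r\tau)<1$. The right half of \eqref{comp} then shows that
\[
\frac{G(2x)}{G(x)}-1\le\frac{e^{2\tau}}{r\tau-1}=\frac2r\exp\Big\{1+\frac2r\Big\}.
\]
Let $x\downarrow0$ and then $r\uparrow\Rl$. This completes the proof of \eqref{quant}.

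By the first bound, $D<\infty$ implies $\Rl>0$, and $D=1$ implies $\Rl=\infty$. The second bound gives both converses. This proves (i) and (iv).

\subsection*{Part (iii)}

Put $\alpha=1/\gamma$. If $\RFV\to\gamma$, then $\Lambda\mu(\Lambda)\to\alpha$ by \eqref{ode}. Therefore $\Lap(c\Lambda)/\Lap(\Lambda)=\exp\{-\int_\Lambda^{c\Lambda}\mu\}\to c^{-\alpha}$, and the Tauberian theorem shows that $G$ is regularly varying with index $\alpha$.

Conversely, if $G$ has this property, then $\Lap$ is regularly varying with index $-\alpha$. The monotone density theorem, applied to $\Lap$ and then to $-\Lap'$, gives $-\Lambda\Lap'/\Lap\to\alpha$ and $-\Lambda\Lap''/\Lap'\to\alpha+1$. By \eqref{rfv}, $\RFV\to1/\alpha$.

The ``only if'' parts of (i) and (iii) used only the limit of $1/\{\Lambda\mu(\Lambda)\}$. By \eqref{ode}, this proves the remark on time averages in Section \ref{shapes}.

\subsection*{Necessity in parts (ii) and (v)}

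Suppose that $\Ru<\infty$. Then $G(0)=0$, since otherwise (i) would apply. By the definition \eqref{Q},
\begin{equation}\label{pQ}
P_\Lambda(Z\notin(x,bx])\le p<1\ \text{ for some }\Lambda\quad\Longrightarrow\quad Q_b(x)\le\frac p{1-p}.
\end{equation}

For (ii), choose $\Lambda$ such that $\mu(\Lambda)=(1+b)x/2$. By Chebyshev's inequality,
\[
P_\Lambda(Z\notin(x,bx])\le\Big(\frac{b+1}{b-1}\Big)^2\RFV(\Lambda).
\]
As $x\downarrow0$ we have $\Lambda\to\infty$. Hence $\RFV\to0$ implies $Q_b=0$ for every $b>1$.

For (v), fix $C>\Ru$ and choose $\Lambda$ such that $\mu(\Lambda)=\sqrt b\,x$. Markov's inequality gives $P_\Lambda(Z>bx)\le b^{-1/2}$. For small $x$, \eqref{ode} gives $1/\mu(\Lambda+s)\le1/\mu(\Lambda)+Cs$ for all $s\ge0$. Consequently,
\[
P_\Lambda(Z\le x)\le e\,\E_\Lambda(e^{-Z/x})=e\,\exp\Big\{-\int_0^{1/x}\mu(\Lambda+s)\,ds\Big\}\le e\,(1+C\sqrt b)^{-1/C}.
\]
Both bounds are free of $x$ and tend to zero as $b\to\infty$. By \eqref{pQ}, $Q_b\to0$ as $b\to\infty$.

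\subsection*{Sufficiency in parts (ii) and (v)}

The hypothesis provides, for each class, one time at which it dominates its two neighbours. We first turn this into a bound on all classes at all large times.

Let $G(0)=0$ and $Q_b<q<1$. Choose $x_0$ such that $Q_b(x)<q$ for all $x\le x_0$. For $n\ge0$ put
\[
x_n=x_0b^{-n},\qquad I_n=(x_{n+1},x_n],\qquad w_n(\Lambda)=\int_{I_n}e^{-\Lambda z}\,dG(z),\qquad \rho_n=\frac{w_{n+1}}{w_n}.
\]
Since $Q_b(x_{n+1})<q$, each $w_n$ is positive, and there are times $\Lambda_n\ge0$ such that
\[
\rho_n(\Lambda_n)\le q,\qquad\rho_n(\Lambda_{n+1})\ge1/q\qquad\text{for all }n\ge0 .
\]
We truncate at $x_0$, which leaves the $\rho_n$ unchanged. As $G(0)=0$, the classes $I_n$ now carry all the probability.

We have $(\ln\rho_n)'=\E_\Lambda(Z\mid Z\in I_n)-\E_\Lambda(Z\mid Z\in I_{n+1})\in(0,x_n]$. Hence $\rho_n$ is increasing and
\begin{equation}\label{space}
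\Lambda_{n+1}-\Lambda_n\ge\frac{2\ln(1/q)}{x_n}.
\end{equation}
In particular, $\Lambda_n$ increases to infinity. Let $\Lambda\in[\Lambda_n,\Lambda_{n+1}]$. By monotonicity, $\rho_k(\Lambda)\le q$ for $k\ge n+1$, and $\rho_k(\Lambda)\ge1/q$ for $k\le n-1$. Therefore
\begin{equation}\label{geom}
w_{n+1+i}(\Lambda)\le q^iw_{n+1}(\Lambda)\quad(i\ge0),\qquad w_{n-i}(\Lambda)\le q^iw_n(\Lambda)\quad(0\le i\le n).
\end{equation}

\paragraph{Part (ii).} On each of the classes $I_{n-i}$ and $I_{n+1+i}$ we have $|Z/x_{n+1}-1|\le b^{i+1}-1$. By \eqref{geom}, each has $P_\Lambda$-probability at most $q^i$. Thus
\[
\E_\Lambda\{(Z/x_{n+1}-1)^2\}\le2\sum_{i\ge0}(b^{i+1}-1)^2q^i=:\epsilon(b,q)^2 .
\]
If $\epsilon=\epsilon(b,q)<1$, then $\Var_\Lambda(Z)\le\epsilon^2x_{n+1}^2$ and $\mu(\Lambda)\ge(1-\epsilon)x_{n+1}$. Hence $\Ru\le\epsilon^2/(1-\epsilon)^2$.

If $\liminf_{b\downarrow1}Q_b<1$, a single $q<1$ can be used along a sequence $b\downarrow1$. Along this sequence $\epsilon(b,q)\to0$ by dominated convergence, and so $\Ru=0$.

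\paragraph{Part (v).} Here $b$ may be large, and \eqref{geom} alone does not bound the second moment. We strengthen it by means of \eqref{space}. Let $n\ge3$ and $\Lambda\in[\Lambda_n,\Lambda_{n+1}]$. Consider $k=n-2-i$ with $1\le i\le n-2$. By \eqref{geom} with $n-1$ in place of $n$, we have $w_k(\Lambda_{n-1})\le w_{n-1}(\Lambda_{n-1})$. At all times,
\[
\Big(\ln\frac{w_k}{w_{n-1}}\Big)'\le-(x_{k+1}-x_{n-1})=-(b^i-1)x_{n-1}.
\]
By \eqref{space}, $\Lambda-\Lambda_{n-1}\ge2\ln(1/q)/x_{n-1}$. It follows that
\[
P_\Lambda(Z\in I_k)\le\frac{w_k(\Lambda)}{w_{n-1}(\Lambda)}\le q^{2(b^i-1)}.
\]
On $I_k$ we have $Z\le b^ix_{n-2}$, and outside these classes $Z\le x_{n-2}$. Hence
\[
\E_\Lambda(Z^2)\le x_{n-2}^2\sum_{i\ge0}b^{2i}q^{2(b^i-1)} .
\]
The first half of \eqref{geom} gives $P_\Lambda(Z\le x_{n+2})\le\frac{q}{1-q}P_\Lambda(Z>x_{n+2})$. So $P_\Lambda(Z>x_{n+2})\ge1-q$ and $\mu(\Lambda)\ge(1-q)x_{n+2}$. Altogether,
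\[
1+\Ru\le\frac{b^8}{(1-q)^2}\sum_{i\ge0}b^{2i}q^{2(b^i-1)}<\infty .
\]
This completes the proof of Theorem \ref{main}.\qed

\section{Proofs of Propositions \ref{explicit} and \ref{real}}\label{appprop}

\begin{proof}[Proof of Proposition \ref{explicit}(i)]
By monotonicity of $G$, the upper limit in the statement is finite for one $c>1$ if and only if it is finite for all $c>1$. By Theorem \ref{main}(iv), this is equivalent to $\Rl>0$.

Suppose that $1+\Ru<C<\infty$. For large $\Lambda$, the Paley--Zygmund inequality gives $P_\Lambda(Z>\mu/2)\ge1/(4C)$, and Markov's inequality gives $P_\Lambda(Z>8C\mu)\le1/(8C)$. Apply the left half of \eqref{comp} with $x=\mu(\Lambda)/2$ and $c=16C$. It shows that $G(cx)/G(x)\ge1+1/(8C)$ for all small $x$.

Conversely, assume the displayed condition. Then $G(0)=0$, and after truncation $G(2y)\le d\,G(y)$ for all $y>0$ and some $d<\infty$. For $j=0,2$,
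\[
\E(Z^je^{-Z/x})\le x^jG(x)\Big(1+\sum_{i\ge0}(2^jd)^{i+1}e^{-2^i}\Big).
\]
On the other hand, $\E(Ze^{-Z/x})\ge xe^{-c}\{G(cx)-G(x)\}$. For small $x$, this is at least a fixed positive multiple of $xG(x)$. Equation \eqref{rfv} with $\Lambda=1/x$ gives $\Ru<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{explicit}(ii)]
Denote the ratio in the statement by $H(x,h)$. If $G(0)>0$, both conditions fail. So let $G(0)=0$. After truncation at a point of $(0,x_0)$, $\ln G$ is concave on $(0,\infty)$.

Under $P_\Lambda$, let $Y$ be the sum of $Z$ and an independent exponential variable with rate $\Lambda$. Then $Y$ has the log-concave density $f(y)=\Lambda e^{-\Lambda y}G(y)/\Lap(\Lambda)$. Its squared coefficient of variation is
\[
V(\Lambda)=\frac{(\Lambda\mu)^2\RFV+1}{(\Lambda\mu+1)^2}.
\]
Each of the conditions $V\to0$ and $\RFV\to0$ implies $\Lambda\mu\to\infty$, the latter by \eqref{ode}. The two conditions are therefore equivalent.

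Suppose that $H(x,h)\to0$ for every $h$. Express $V$ through two independent copies of $Y$, as in the proof of Proposition \ref{rate}, and substitute $y_{1,2}=(1\mp h)x$. This gives
\[
V(\Lambda)=\frac{\int_0^\infty e^{-2\Lambda x}x^3G(x)^2\int_0^12h^2H(x,h)\,dh\,dx}{\int_0^\infty e^{-2\Lambda x}x^3G(x)^2\int_0^1(1-h^2)H(x,h)\,dh\,dx}.
\]
The function $h\mapsto\ln H(x,h)$ is even and concave, and it vanishes at $h=0$. For $0<\epsilon<1/2$ it follows that $H(x,h)\ge H(x,\epsilon)$ on $[0,\epsilon]$ and $H(x,h)\le H(x,\epsilon)^2$ on $[2\epsilon,1)$. Hence
\[
\frac{\int_0^1h^2H(x,h)\,dh}{\int_0^1H(x,h)\,dh}\le4\epsilon^2+\frac{H(x,\epsilon)}{\epsilon}.
\]
The ratio of the two inner integrals in $V$ thus tends to zero as $x\downarrow0$. By Lemma \ref{lap}, the outer integrals are asymptotically unchanged if they are restricted to any fixed neighbourhood of zero. So $V\to0$.

Conversely, suppose that $H(x,h)\ge c>0$ for some $h$ along a sequence $x\downarrow0$. Let $\Lambda$ be the right derivative of $\ln G$ at $x$. It tends to infinity, because $\ln G$ is concave and $G(0+)=0$. The density $f$ has a mode at $x$, and $f((1-h)x)f((1+h)x)\ge cf(x)^2$. Hence $f\ge cf(x)$ on $[(1-h)x,(1+h)x]$, and so $f(x)\le1/(2chx)$.

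A density bounded by $M$ has variance at least $1/(12M^2)$. The standard deviation $\sigma$ of $Y$ therefore satisfies $\sigma\ge chx/\sqrt3$. The mean and a mode of a unimodal distribution differ by at most $\sqrt3\sigma$ \citep{Johnson.1951}. Thus $\E_\Lambda(Y)\le\sqrt3\sigma\{1+1/(ch)\}$, and $V$ does not tend to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{real}]
(i) Put $Y=Z-a$ and $M_j(\Lambda)=\E(Y^je^{-\Lambda Y})$ for $j=0,1,2$. Then
\[
\RFV=N/B^2,\qquad N=M_0M_2-M_1^2,\qquad B=aM_0+M_1 .
\]
Since $\delta=0$, both $N$ and $B$ are Laplace transforms of measures whose support starts at zero; for $N$, see the proof of Proposition \ref{rate}. Fix $\eta\in(0,1)$ and put $\omega=\eta\min\{1,N,B\}/(1+\Lambda)$. This function is positive and continuous on $[\Lambda_*,\infty)$, and $\ln\omega=o(\Lambda)$ by Lemma \ref{lap}. For every $n\in\mathbb Z$ we therefore have
\[
C_n:=(1+2^{n+1})^2\sup_{\Lambda\ge\Lambda_*}\frac{(2+\Lambda)\exp\{-2^n\Lambda\}}{\omega(\Lambda)}<\infty .
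\]
On $(2^n,2^{n+1}]$, the derivative of $y\mapsto y^je^{-\Lambda y}$ is at most $C_n\omega(\Lambda)$ in absolute value.

Cut $(2^n,2^{n+1}]$ into finitely many left-open intervals of length at most $2^{-|n|}/(3C_n)$. Let $\tilde Y$ be the right endpoint of the interval that contains $Y$, with $\tilde Y=0$ if $Y=0$, and put $\tilde Z=a+\tilde Y$. As $Y\le\tilde Y\le2Y$, the assertions on the support hold. Moreover,
\[
|\tilde M_j-M_j|\le\sum_{n\in\mathbb Z}2^{-|n|}\omega/3=\omega .
\]
Let $K$ bound $M_0,M_1,M_2$ on $[\Lambda_*,\infty)$. Then $|\tilde N-N|\le(4K+2)\omega$ and $|\tilde B-B|\le(a+1)\omega$. The relative errors of $\tilde N$ and $\tilde B$ are thus at most a constant times $\eta/(1+\Lambda)$, and a small $\eta$ gives the claim. If $\E(Z^2)<\infty$, all steps remain valid for $\Lambda_*=0$.

(ii) We prescribe the variance through a L\'evy measure, as in the Tauberian theory of \citet{Jorgensen.1997}. Replacing $r$ by an asymptotically equivalent function, we may assume that it is continuous on $[1,\infty)$. Let $\rho$ be its index, and put
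\[
m(\Lambda)=\Big(1+\int_1^\Lambda r\Big)^{-1},\qquad v=-m'=rm^2,\qquad m_\infty=\lim_{\Lambda\to\infty}m(\Lambda).
\]
By the integration theorem, $v$ is regularly varying with index $-\beta$, where $\beta=\max\{\rho+2,-\rho\}\ge1$. The function $k(x)=x^{-2}v(1/x)/\Gamma(\beta)$ is integrable on $(0,1]$, because $\int_1^\infty v\le1$. Hence
\[
\Lap(\Lambda)=\exp\Big\{-m_\infty\Lambda-\int_0^1(1-e^{-\Lambda x})\frac{k(x)}{x}\,dx\Big\}
\]
is the Laplace transform of a non-negative infinitely divisible variable. We have $\int_0^xyk(y)\,dy\sim v(1/x)/\Gamma(1+\beta)$ as $x\downarrow0$. The Tauberian theorem, followed by an integration, gives
\[
\Var_\Lambda(Z)=\int_0^1xk(x)e^{-\Lambda x}\,dx\sim v(\Lambda),\qquad
\mu(\Lambda)=m_\infty+\int_\Lambda^\infty\Var_s(Z)\,ds\sim m(\Lambda).
\]
So $\RFV\sim v/m^2=r$. In particular $\ln\RFV=o(\Lambda)$, and $\delta=0$ by Proposition \ref{rate}. Part (i) now provides a discrete frailty with the same asymptotics.

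(iii) For $t\ge1$, let $A(t)$ and $B(t)$ be the points of $[-\ln t,\ln t]$ that are closest to $\ln l$ and $\ln u$, respectively. Infinite values correspond to the endpoints. For $\Lambda\ge e$, define $r$ by
\[
\ln r(e^t)=A(t)+\{B(t)-A(t)\}\sin^2\sqrt t .
\]
The right-hand side is locally Lipschitz with derivative $O(t^{-1/2}\ln t)$, so $r$ is slowly varying. Also $\liminf r=l$, $\limsup r=u$ and $1/\ln\Lambda\le r(\Lambda)\le\ln\Lambda$.

Take the discrete frailty constructed in (ii). The lower bound on $r$ and \eqref{ode} give $a=0$. The upper bound and \eqref{cure} give $G(0)=0$. After truncation at one, the atoms form a sequence that decreases to zero.
\end{proof}

\section{The RFV of the models in Table \ref{tab}}\label{appex}

In Model 1, $G(x)\sim c/\ln(1/x)$, and in Model 2, $G(x)\sim cx^\alpha$, with constants $c>0$. Parts (i) and (iii) of Theorem \ref{main} apply.

For Models 3 and 4, take $\Lambda=1/(bx^2)$ in \eqref{Q}. An atom at $yx$ then has weight proportional to $\exp\{-f(y)/x\}$, where $f(y)=1/y+y/b$. The two neighbouring classes contain $O(1/x)$ atoms, and $f\ge1+1/b$ on them.

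In Model 3, the middle class contains an atom with $y\to\sqrt b$ as $x\downarrow0$, and $f(\sqrt b)=2/\sqrt b<1+1/b$. Hence $Q_b=0$ for all $b>1$, and $\RFV\to0$.

In Model 4, let $b=4$. There is an atom with $y\in[\sqrt2,2\sqrt2]$, for which $f(y)\le3\sqrt2/4<5/4$. Hence $Q_4=0$ and $\Ru<\infty$. For $b<2$ there are empty classes arbitrarily close to zero, so $Q_b=\infty$ and $\Ru>0$. Finally, $G(2x)/G(x)\to\infty$, which gives $\Rl=0$. By the right half of \eqref{comp}, it also gives $P_\Lambda(Z\le\tau/\Lambda)\to0$ for every $\tau>0$. So $\Lambda\mu(\Lambda)\to\infty$, and by \eqref{ode} the time average of the RFV tends to zero.

In Model 5, $G(2x)=2G(x)$ for small $x$, so $0<\Rl\le\Ru<\infty$ by Proposition \ref{explicit}(i). Since $G(3x/2)=G(x)$ at every atom $x$, $G$ is not regularly varying with a positive index. Hence $\Rl<\Ru$ by Theorem \ref{main}(iii).

In Model 6, $D=2$, so $0<\Rl<\infty$. For every $b>1$ there are empty classes arbitrarily close to zero, so $Q_b=\infty$ and $\Ru=\infty$.

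\end{document}
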